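\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cH{{\cal H}}
\def\cF{{\cal F}}
\def\cT{{\cal T}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cL{{\cal L}}
\def\bs{{\boldsymbol\sigma}}
\def\R{{\mathbb R}}
\def\KL{{\rm KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Square asymmetric Little model and its finite-size equivalence\\ to the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Replica theory predicts that the asymmetric Little model behaves like the Sherrington--Kirkpatrick (SK) model. The limiting free energies per spin were recently shown to agree. We prove that the agreement is much finer and extends to the Gibbs measures. We compare the Little model with $n+n$ spins to the SK model with $2n$ spins, both with Gaussian couplings and no external field. Their expected total free energies, which are of order $n$, differ by less than $1$ for every $n$ and at every temperature, the ground state included. At each fixed temperature the two free energies can also be coupled within a bounded mean distance. Combined with a recent theorem on the SK model, this gives the $n^{1/6}$ scale and the limiting law of the Little free energy fluctuations at every finite inverse temperature $\beta>1$. We then show that, at every fixed positive temperature, the disorder-averaged laws of any fixed number of Gibbs samples from the two models are mutually contiguous. A property of such samples therefore holds with probability tending to one in either model exactly when it does in the other. No perturbation of the Hamiltonians is needed.

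\vspace*{0.25in} \noindent {\bf Index Terms: Little models; SK model; ground-state energy; fluctuations; contiguity}.

\section{Introduction}
\label{sec:intro}

The Little model \cite{Little} has two layers of binary spins, with interactions only between the layers. We consider its asymmetric version with layers of equal size, also known as the balanced bipartite SK model. Let $N=2n$ and $\Sigma=\{-1,1\}^N$, and write $\sigma=(x,y)\in\Sigma$ with $x,y\in\{-1,1\}^n$. The Little Hamiltonian and the SK Hamiltonian on the same spins are
\begin{equation}
\cH_L(\sigma)=\frac{1}{\sqrt n}\,y^THx,\qquad
\cH_{SK}(\sigma)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j,\label{eq:ham}
\end{equation}
where the entries of the $n\times n$ matrix $H$ and the $g_{ij}$ are independent standard normals. For $\bullet\in\{L,SK\}$ and an inverse temperature $\beta>0$, the partition function, the free energy and the ground state energy are
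\begin{equation}
Z_\bullet(\beta)=\sum_{\sigma\in\Sigma}e^{\beta\cH_\bullet(\sigma)},\qquad
\Phi_\bullet(\beta)=\frac{\log Z_\bullet(\beta)}{\beta},\qquad
\Phi_\bullet(\infty)=\max_{\sigma\in\Sigma}\cH_\bullet(\sigma).
\end{equation}
We do not divide these energies by the number of spins. The SK constant is $\xi_{SK}=\lim E\Phi_{SK}(\infty)/N\approx0.763$. The structure of the Gibbs measure is described by the law of $k$ independent samples from it (replicas), averaged over the disorder:
\begin{equation}
P^k_\bullet(\bs)=E\prod_{a=1}^k\frac{e^{\beta\cH_\bullet(\sigma^a)}}{Z_\bullet(\beta)},\qquad \bs=(\sigma^1,\dots,\sigma^k)\in\Sigma^k.
\end{equation}
The overlap distribution, replica symmetry breaking and ultrametricity are all expressed through these laws.

How far the two models agree is an old question. Simulations of the symmetric Little model \cite{CMPP} suggested a discrepancy. Brunetti, Parisi and Ritort \cite{BPR} pointed to finite-size effects, and their replica analysis of the asymmetric model reproduced the behavior of the SK model. Rigorous results at high temperature were given in \cite{BGG}. Stojnic \cite{Stojnic} treated the ground state and confined $E\Phi_L(\infty)/N$ asymptotically to the interval $[\xi_{SK},0.7688]$. His lower bound compares the Little form with two independent SK forms by Slepian's lemma. His upper bound compares exponential moments. Lower bounds for general balanced models are proved in \cite{BS}.

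The matching upper bound was harder because the covariance of $\cH_L$ is not a convex function of the overlaps. Building on \cite{Mourrat}, Chen, Issa and Mourrat \cite{CIM} proved that $E\Phi_L-E\Phi_{SK}=o(n)$. Marinari, Mourrat and Parisi \cite{MMP} obtained $O(n^{4/5})$ at fixed $\beta<\infty$, which is the best finite-size comparison of the two models that we know of. Fluctuations of bipartite models have been determined at high temperature \cite{DW} and for spherical spins \cite{BL}. For the SK model at $\beta>1$, polynomial variance bounds were proved in \cite{AL}, and a limiting law on the scale $n^{1/6}$ in \cite{OAI}. An error of order $n^{4/5}$ is far too large to carry these results over to the Little model.

We prove two statements. The first concerns energies. For all $n\ge1$ and $\beta\in(0,\infty]$,
\begin{equation}
0\le E\Phi_L(\beta)-E\Phi_{SK}(\beta)\le\xi_{SK},\label{eq:intro1}
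\end{equation}
and the two random variables can be coupled so that $E|\Phi_L-\Phi_{SK}|\le2+3/\beta$ (Theorem \ref{thm:energy}). The models thus share every finite-size correction and every fluctuation law on a diverging scale. In particular, the law found in \cite{OAI} is also that of the Little model (Theorem \ref{thm:fluct}).

The second statement concerns Gibbs measures. For $\beta<\infty$, all $k,n\geq 1$, and every $\cA\subset\Sigma^k$ with $0<P^k_{SK}(\cA)<1/e$,
\begin{equation}
\KL(P^k_{SK}\,\|\,P^k_L)\le\frac{\beta^2k^2}{2},\qquad
P^k_L(\cA)\le\frac{C(\beta,k)}{\log\log(1/P^k_{SK}(\cA))}.\label{eq:intro2}
\end{equation}
Here $\KL$ is relative entropy. Neither bound depends on $n$, so the two laws are mutually contiguous (Theorem \ref{thm:contig}). This covers the whole replica symmetry breaking phase $1<\beta<\infty$, although the proof uses no information about that phase.

Our main input is a discovery of Boursier, Chen, Ho, Issa and Mourrat \cite[Proposition 5.5]{BCHIM}: the expected free energy of a Gaussian process with a transitive symmetry group is concave in its covariance. The bound (\ref{eq:intro1}) follows quickly once one averages the Little covariance over the ways of splitting the spins into two layers. The second bound in (\ref{eq:intro2}) needs a further idea, because the symmetry group is not transitive on $\Sigma^k$ and the law of the replicas depends on the split. We show that the laws belonging to a fixed number of random splits have a common part whose expected mass is bounded below. We then apply concavity to an auxiliary system in which that common part is the prescribed law of the replicas.

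The paper is organized as follows. Section \ref{sec:energy} deals with energies. It contains the lower bound, the form of concavity that we need, the upper bound, and the consequence for fluctuations. Section \ref{sec:gibbs} deals with Gibbs measures and proves the two bounds in (\ref{eq:intro2}) in turn. Section \ref{sec:conc} collects a few closing remarks.

\section{Energies of the asymmetric Little form}
\label{sec:energy}

For $\sigma=(x,y)$ and $\sigma'=(x',y')$ put
\[
R_x=\frac{x^Tx'}{n},\qquad R_y=\frac{y^Ty'}{n},\qquad R=\frac{R_x+R_y}{2},\qquad D(\sigma,\sigma')=\frac n4(R_x-R_y)^2 .
\]
Let $\cH_0=\cH_{SK}+g/\sqrt2$, where $g$ is an independent standard normal. Adding this term changes neither the Gibbs measure nor the expected free energy. The covariances are
\begin{equation}
E\cH_0(\sigma)\cH_0(\sigma')=nR^2,\qquad E\cH_L(\sigma)\cH_L(\sigma')=nR_xR_y=nR^2-D(\sigma,\sigma').\label{eq:cov}
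\end{equation}
The kernel $D$ is nonnegative and vanishes on the diagonal. Both covariances are \emph{gauge invariant}: they are unchanged when $\sigma$ and $\sigma'$ are multiplied coordinatewise by the same sign vector. These gauge transformations act transitively on $\Sigma$.

Two standard facts will be used repeatedly. If $h^s$ is a centered Gaussian vector with covariance $K+sA$, and $\phi$ is smooth with bounded derivatives of all positive orders, then
\begin{equation}
\frac{d}{ds}E\phi(h^s)=\frac12E\tr\big(A\nabla^2\phi(h^s)\big).\label{eq:interp}
\end{equation}
The letter $G$, with or without indices or primes, denotes a standard Gumbel variable shifted to have mean zero. It has a log-concave density and variance $\pi^2/6$, and $Ee^{\lambda G}<\infty$ for $\lambda<1$. For finitely many numbers $z_t$ and independent $G_t$,
\begin{equation}
\max_t(z_t+G_t)=\log\sum_te^{z_t}+G',\label{eq:gumbel}
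\end{equation}
where the maximizing index has law proportional to $e^{z_t}$ and is independent of $G'$. We set $G/\beta=0$ when $\beta=\infty$.

\subsection{Lower-bounding the energies}

We begin with Slepian's comparison theorem.

\begin{theorem}[\cite{Slepian}]\label{thm:slepian}
Let $(X_t)$ and $(Y_t)$ be centered Gaussian vectors with $EX_t^2=EY_t^2$ and $EX_tX_{t'}\le EY_tY_{t'}$ for all $t,t'$. Then $P(X_t\le\lambda_t\ \forall t)\le P(Y_t\le\lambda_t\ \forall t)$ for all real $\lambda_t$.
\end{theorem}

We apply it as in \cite{Stojnic}, but with one SK system of size $2n$ in place of two systems of size $n$.

\begin{lemma}\label{lem:lower}
Let $\beta\in(0,\infty]$, and let $g$ and $G$ be independent of each other and of the couplings. Then $\Phi_L+G/\beta$ stochastically dominates $\Phi_{SK}+g/\sqrt2+G/\beta$.
\end{lemma}
\begin{proof}
By (\ref{eq:gumbel}), the two variables have the laws of $\max_\sigma(\cH_L(\sigma)+G_\sigma/\beta)$ and $\max_\sigma(\cH_0(\sigma)+G_\sigma/\beta)$. Condition on the $G_\sigma$ and use (\ref{eq:cov}) and Theorem \ref{thm:slepian}.
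\end{proof}

\subsection{Establishing concavity in the covariance}

Let $\nu$ be a probability measure with full support on a finite set $\cT$. Let $\eta\in\R^{\cT}$ have independent coordinates, each of which is zero or has a log-concave density. For a covariance matrix $K$, let $h\sim N(0,K)$ be independent of $\eta$ and define
\begin{equation}
\cF(K)=\min_{b\in\R^{\cT}}\Big\{E\max_{t\in\cT}(h_t+\eta_t+b_t)-\nu(b)\Big\},\qquad \nu(b)=\sum_t\nu_tb_t.\label{eq:defF}
\end{equation}
The expression in braces is convex in $b$, unchanged by adding a constant to $b$, and coercive modulo constants. So the minimum is attained. If $\tau$ is any random index with law $\nu$, however it depends on $(h,\eta)$, then
\begin{equation}
E(h_\tau+\eta_\tau)\le\cF(K).\label{eq:weak}
\end{equation}

The next lemma is a variant of the concavity in \cite{BCHIM}, and we do not claim it as new. Prescribed marginals and additional log-concave randomness both occur in that paper, whose argument rests on a Brascamp--Lieb inequality with matrix weights (see \cite{CE} for such inequalities). Since we need the two features together, we give a direct proof.

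\begin{lemma}\label{lem:concave}
The function $\cF$ is concave on the cone of positive semidefinite matrices.
\end{lemma}
\begin{proof}
Let $\phi(z)=\log\sum_te^{z_t}$. As $\lambda\to\infty$, $\phi(\lambda z)/\lambda\to\max_tz_t$ uniformly. After rescaling $h$ and $\eta$, we may therefore replace the maximum in (\ref{eq:defF}) by $\phi$. The resulting $\cF$ is continuous. It suffices to show that its second derivative along $K+sA$ is nonpositive at $s=0$ when $K$ is positive definite.

\emph{The second derivative.} The objective is now smooth, and its Hessian in $b$ is positive definite modulo constants. Its minimizer $b(s)$, normalized to have sum zero, is thus smooth in $s$. By Pr\'ekopa's theorem, $z=h+\eta+b(0)$ has a density $e^{-V}$ with $V$ smooth and convex. With $e_t$ the coordinate vectors, put
\[
p=\nabla\phi(z),\qquad \langle f\rangle=\sum_tp_tf_t,\qquad a_t=e_t-p=\nabla\log p_t,\qquad C=\nabla^2\phi=\langle aa^T\rangle .
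\]
Let ${\cal D}=\frac12\tr(A\nabla^2)+b'(0)\cdot\nabla$ and
\[
Q_t=\frac{{\cal D}p_t}{p_t}=\frac12\big(a_t^TAa_t-\tr AC\big)+b'(0)\cdot a_t .
\]
The function $Q$ is bounded and $\langle Q\rangle=0$. The minimizer satisfies $Ep_t=\nu_t$ for every $s$, and differentiating gives $E[p_tQ_t]=0$. Since the gradient of the objective in $b$ vanishes, the second derivative of $\cF$ equals $E{\cal D}^2\phi$. The derivatives of $\phi$ are the cumulants of $e_t$ under $p$, which gives ${\cal D}^2\phi=\langle Q^2\rangle-\frac12\tr(ACAC)$. Writing $\|f\|^2=E\langle f^2\rangle$, we must prove
\begin{equation}
\|Q\|^2\le\tfrac12E\tr(ACAC).\label{eq:goal}
\end{equation}

\emph{Test functions.} For smooth compactly supported functions $w_t$ on $\R^{\cT}$, let
\[
v_t=\nabla w_t-\langle\nabla w\rangle,\qquad (\cL w)_t=-\frac{\dv(p_te^{-V}v_t)}{p_te^{-V}},\qquad B_{tu}=v_t\cdot a_u .
\]
The Hessian of $V-\log p_t$ is $\nabla^2V+C$. Two integrations by parts give Bochner's identity
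\[
\|\cL w\|^2=E\big\langle\tr[(\nabla v)^2]+v^T(\nabla^2V+C)v\big\rangle .
\]
Now $\nabla v_t=(\nabla^2w_t-\langle\nabla^2w\rangle)-\langle va^T\rangle$, and the first term is symmetric with mean zero under $p$. Hence
\[
\langle\tr[(\nabla v)^2]\rangle\ge\tr[\langle va^T\rangle^2]=\sum_{t,u}p_tp_uB_{tu}B_{ut}.
\]
Also $\langle v^TCv\rangle=\sum_{t,u}p_tp_uB_{tu}^2$ and $\nabla^2V\succeq0$. Therefore
\[
\|\cL w\|^2\ge\frac12E\sum_{t,u}p_tp_u(B_{tu}+B_{ut})^2.
\]
On the other hand, $\nabla Q_t+CAa_t$ does not depend on $t$, and $\langle v\rangle=0$. So
\[
E\langle Q\,\cL w\rangle=E\langle\nabla Q\cdot v\rangle=-\frac12E\sum_{t,u}p_tp_u(B_{tu}+B_{ut})\,a_t^TAa_u .
\]
Since $\sum_{t,u}p_tp_u(a_t^TAa_u)^2=\tr(ACAC)$, the Cauchy--Schwarz inequality yields
\[
\big(E\langle Q\,\cL w\rangle\big)^2\le\tfrac12\|\cL w\|^2\,E\tr(ACAC).
\]
This proves (\ref{eq:goal}) provided that $Q$ lies in the closure of the range of $\cL$.

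\emph{The range.} Let $f$, with $\|f\|<\infty$, be orthogonal to that range. We show that $f$ is orthogonal to $Q$. Because $\langle\cL w\rangle=\langle Q\rangle=0$, we may assume $\langle f\rangle=0$. Fix $o\in\cT$, and let $\hat f=(f_t-f_o)_{t\ne o}$. Let $\hat C$ be the positive definite matrix obtained by deleting row and column $o$ from $C$. As $p_tv_t=\sum_uC_{tu}\nabla w_u$, orthogonality gives
\[
\sum_j\partial_j(e^{-V}\hat C\,\partial_j\hat f)=0
\]
in the sense of distributions. Multiplied by $e^V\hat C^{-1}$, this is a system with smooth coefficients whose principal part is the Laplacian. So $\hat f$, and with it $f$, is smooth.

Take $w=\chi^2f$ with a smooth compactly supported cutoff $\chi$. Then $v=\chi^2(\nabla f-\langle\nabla f\rangle)+2\chi f\nabla\chi$, and $E\langle\nabla f\cdot v\rangle=0$ implies
\[
E\big\langle\chi^2|\nabla f-\langle\nabla f\rangle|^2\big\rangle\le4\sup|\nabla\chi|^2\,\|f\|^2 .
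\]
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $\hat f$ is constant. Thus $f_t=c_t-\langle c\rangle$ for constants $c_t$. The identities $E[p_tQ_t]=0$ and $\langle Q\rangle=0$ now give $E\langle fQ\rangle=0$.
\end{proof}

\subsection{Upper-bounding the energies}

Let $c_N=\sqrt{N/(N-1)}$. We apply Lemma \ref{lem:concave} with one extra state of energy zero. This controls all increasing convex functions of the energy, among them the exponentials used in \cite{Stojnic}.

\begin{lemma}\label{lem:upper}
Let $\beta\in(0,\infty]$, let $\Phi'$ be the free energy of $c_N\cH_{SK}$ at inverse temperature $\beta$, and let $G$ be independent of the couplings. For every increasing convex function $\varphi$,
\[
E\varphi(\Phi_L+G/\beta)\le E\varphi(\Phi'+G/\beta).
\]
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$. Take $\cT=\Sigma\cup\{*\}$, $\eta_\sigma=G_\sigma/\beta$ and $h_*=\eta_*=0$. Let $\nu$ spread mass $\theta$ uniformly on $\Sigma$ and give mass $1-\theta$ to $*$. Suppose that the covariance $K$ of $(h_\sigma)$ is gauge invariant. Averaging a minimizer in (\ref{eq:defF}) over gauge transformations makes it constant on $\Sigma$. With $Y=\max_\sigma(h_\sigma+\eta_\sigma)$ and $q_Y$ its quantile function, we get
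\[
\cF(K)=\min_{c\in\R}\big\{E(Y-c)_++\theta c\big\}=\int_{1-\theta}^1q_Y(u)\,du .
\]
Permuting the $N$ spins does not change this quantity. Under a uniform permutation, a given pair of spins lands in different layers with probability $n/(N-1)$, and its Little coupling then has variance $1/n$. The average of the permuted Little covariances is therefore the covariance of $c_N\cH_{SK}$. By Lemma \ref{lem:concave}, the integral above is no larger for $\cH_L$ than for $c_N\cH_{SK}$. The same follows for
\[
E(Y-c)_+=\sup_{0<\theta<1}\Big\{\int_{1-\theta}^1q_Y(u)\,du-\theta c\Big\},
\]
and hence for every increasing convex function of $Y$. Finally use (\ref{eq:gumbel}).
\end{proof}

The two comparisons combine into our first main result.

\begin{theorem}\label{thm:energy}
Consider the models (\ref{eq:ham}) with $n\ge1$, $N=2n$ and $\beta\in(0,\infty]$. Then
\begin{equation}
0\le E\Phi_L-E\Phi_{SK}\le\frac{N}{2(N-1)}\,\xi_{SK}\le\xi_{SK}.\label{eq:mean}
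\end{equation}
There is a coupling for which
\begin{equation}
E|\Phi_L-\Phi_{SK}|\le2+3/\beta.\label{eq:coupling}
\end{equation}
Moreover, for $0<\lambda<\beta$,
\begin{equation}
Ee^{\lambda\Phi_L}\le Ee^{\lambda c_N\Phi_{SK}},\qquad Ee^{-\lambda\Phi_L}\le e^{\lambda^2/4}Ee^{-\lambda\Phi_{SK}}.\label{eq:exp}
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:lower} gives the lower bound in (\ref{eq:mean}). For the upper bound use Lemma \ref{lem:upper} together with
\[
\Phi'\le\Phi_{SK}+(c_N-1)\max\cH_{SK},\qquad c_N-1\le\frac1{2(N-1)},\qquad E\max\cH_{SK}\le N\xi_{SK}.
\]
The last inequality holds because $E\max\cH_{SK}$ is superadditive in $N$ \cite{GT}.

For (\ref{eq:coupling}), couple the two sums in Lemma \ref{lem:lower} monotonically, and sample the summands of each from their conditional law given the sum. Then
\[
E|\Phi_L-\Phi_{SK}|\le\xi_{SK}+E|g|/\sqrt2+2E|G|/\beta\le2+3/\beta.
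\]
Here we used $E|G|\le\pi/\sqrt6$ and the first moment bound $\xi_{SK}\le\sqrt{\log2}<1$.

Monotonicity of $\ell_p$ norms gives $\Phi'\le c_N\Phi_{SK}$. So (\ref{eq:exp}) follows from Lemmas \ref{lem:upper} and \ref{lem:lower} after the finite factors $Ee^{\pm\lambda G/\beta}$ are cancelled.
\end{proof}

The quantity $\xi_p/\sqrt n$ of \cite{Stojnic} at $\alpha=1$ is $\Phi_L(\infty)/n$. By (\ref{eq:mean}), its mean is within $\xi_{SK}/n$ of twice the mean SK ground state energy per spin at size $2n$.

\subsection{Transferring the fluctuations}

Fix $\beta\in(0,\infty]$. By (\ref{eq:coupling}), for any centering $a_n$ and any scale $s_n\to\infty$, the variables $(\Phi_L-a_n)/s_n$ and $(\Phi_{SK}-a_n)/s_n$ have the same limits in law. At low temperature the SK limit is known. Put
\[
W_\bullet=N^{-1/6}\big(\log Z_\bullet(\beta)-E\log Z_\bullet(\beta)\big).
\]
The following is contained in the two main theorems of \cite{OAI}. It is used only in this subsection.

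\begin{theorem}[\cite{OAI}]\label{thm:oai}
For each $\beta\in(1,\infty)$, $W_{SK}$ converges in law to a centered variable $W_\beta$ with finite positive variance, and $\sup_NEe^{c|W_{SK}|}<\infty$ for some $c>0$.
\end{theorem}

\begin{theorem}\label{thm:fluct}
For each $\beta\in(1,\infty)$, $W_L$ converges to the same $W_\beta$, in law and in the sense of all moments. In particular,
\[
{\rm Var}\log Z_L(\beta)\sim(2n)^{1/3}\,{\rm Var}\,W_\beta .
\]
\end{theorem}
\begin{proof}
Convergence in law follows from (\ref{eq:mean}), (\ref{eq:coupling}) and Theorem \ref{thm:oai}. Fix $0<a<\min(1,c/2)$ and take $\lambda=a\beta N^{-1/6}$ in (\ref{eq:exp}). Using (\ref{eq:mean}),
\[
Ee^{aW_L}\le e^{\lambda(c_N-1)E\Phi_{SK}}Ee^{ac_NW_{SK}},\qquad
Ee^{-aW_L}\le e^{\lambda^2/4+\lambda\xi_{SK}}Ee^{-aW_{SK}} .
\]
Both right-hand sides are bounded, since $c_N\le\sqrt2$ and $(c_N-1)E\Phi_{SK}=O(1)$. Every power of $W_L$ is therefore uniformly integrable.
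\end{proof}

\section{Gibbs measure of the asymmetric Little form}
\label{sec:gibbs}

In this section $\beta<\infty$ and $k\ge1$ are fixed, and we write $P_L,P_{SK}$ for $P_L^k,P_{SK}^k$. We absorb $\beta$ into the covariances:
\[
K_0=\beta^2nR^2,\qquad K_L=K_0-\beta^2D .
\]
For $h\sim N(0,K)$ on $\Sigma$, let $Z=\sum_\sigma e^{h_\sigma}$ and $F(K)=E\log Z$. The brackets $\langle\cdot\rangle$ now denote the average over independent replicas from $p_\sigma=e^{h_\sigma}/Z$. We write $h(\bs)=\sum_{a\le k}h_{\sigma^a}$.

For a probability measure $P$ and a measure $\mu$ of mass at most one, let $\KL(\mu\|P)=\sum\mu\log(\mu/P)$. The log-sum inequality on a set $\cA$ and on its complement, together with $u\log u\ge-1/e$, gives
\begin{equation}
\mu(\cA)\log\frac1{P(\cA)}\le\KL(\mu\|P)+1.\label{eq:event}
\end{equation}

\subsection{Matching the overlaps of the two layers}

We will vary the split of the spins into layers. For $\omega\in\{-1,1\}^n$, the \emph{swap} by $\omega$ exchanges spins $i$ and $n+i$ whenever $\omega_i=-1$. It preserves $K_0$ and $P_{SK}$. It turns $D$, $K_L$ and $P_L$ into objects that we call $D_\omega$, $K_\omega=K_0-\beta^2D_\omega$ and $P_\omega$. Explicitly,
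\[
D_\omega(\sigma,\sigma')=\frac1n\Big(\sum_{i=1}^n\omega_id_i\Big)^2,\qquad d_i=\frac{\sigma_i\sigma_i'-\sigma_{n+i}\sigma'_{n+i}}2\in\{-1,0,1\}.
\]
Let $E_\omega$ be the average over a uniform $\omega$. The even moments of $n^{-1/2}\sum_i\omega_id_i$ are at most those of a standard normal. So for all $\sigma,\sigma'$,
\begin{equation}
E_\omega D_\omega\le1,\qquad E_\omega D_\omega^2\le3,\qquad E_\omega e^{D_\omega/4}\le\sqrt2.\label{eq:subg}
\end{equation}

\begin{lemma}\label{lem:sync}
We have
\[
0\le\frac{\beta^2}{2}E\langle D\rangle_L\le F(K_L)-F(K_0)\le\frac{\beta^2}{2}E\langle D\rangle_{SK}\le\frac{\beta^2}{2}.
\]
In particular, $E\langle(R_x-R_y)^2\rangle_L\le4/n$.
\end{lemma}
\begin{proof}
In (\ref{eq:defF}) take $\cT=\Sigma$, $\eta_\sigma=G_\sigma$ and $\nu$ uniform. For gauge invariant $K$ the choice $b=0$ is optimal, so $\cF(K)=F(K)$. Hence $F(K_0-s\beta^2D)$ is concave in $s\in[0,1]$. By (\ref{eq:interp}) its derivative is $\frac{\beta^2}{2}E\langle D\rangle$. Its increment over $[0,1]$ lies between the derivatives at the two ends. Swap invariance of $K_0$ and (\ref{eq:subg}) give $E\langle D\rangle_{SK}=E\langle E_\omega D_\omega\rangle_{SK}\le1$.
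\end{proof}

\subsection{Lower-bounding the Little probabilities}

Here we interpolate from the SK model to the Little model while holding the law of the replicas fixed.

\begin{lemma}\label{lem:kl}
$\KL(P_{SK}\|P_L)\le\beta^2k^2/2$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$ let $h^s\sim N(0,K_0-s\beta^2D)$ and
\[
f(s)=\min_{b:\Sigma^k\to\R}\Big\{E\log\sum_{\bs}e^{h^s(\bs)+b(\bs)}-P_{SK}(b)\Big\}.
\]
Modulo constants, the minimizer is unique and continuous in $s$. It is characterized by $E\pi=P_{SK}$, where $\pi$ is the probability measure proportional to $e^{h^s(\bs)+b(\bs)}$. At $s=0$ it is $b=0$, so $f(0)=kF(K_0)$. The envelope theorem and (\ref{eq:interp}) give
\[
f'(s)=\frac{\beta^2}{2}\sum_{a,a'\le k}E\big[D(\sigma^a,\tilde\sigma^{a'})-D(\sigma^a,\sigma^{a'})\big],
\]
where $\bs$ and $\tilde\bs$ are conditionally independent samples from $\pi$. The first term is nonnegative. The unconditional law of $\bs$ is $P_{SK}$, so Lemma \ref{lem:sync} gives $f'\ge-\beta^2k(k-1)/2$. Using that lemma again, $f(1)\ge kF(K_L)-\beta^2k^2/2$. For every $b$, Jensen's inequality now yields
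\[
\log P_L(e^b)\ge E\log\langle e^b\rangle_L\ge P_{SK}(b)-\beta^2k^2/2 .
\]
Take $b=\log(P_{SK}/P_L)$.
\end{proof}

\subsection{Finding a common part of several splits}

The reverse direction starts from the fact that $k$ replicas carry only a bounded amount of information about the split. Let $\bar P=E_\omega P_\omega$.

\begin{lemma}\label{lem:info}
For every $\omega$, $\KL(P_\omega\|\bar P)\le C_1$, where $C_1=32k^4\beta^4e^{32\beta^2}$.
\end{lemma}
\begin{proof}
By symmetry the left-hand side does not depend on $\omega$. Let $\omega^{(i)}$ be $\omega$ with its $i$th sign reversed. Gross's logarithmic Sobolev inequality \cite{Gross} states that, for $f>0$ on the cube,
\[
E_\omega\Big[f\log\frac{f}{E_\omega f}\Big]\le\frac12\sum_{i=1}^nE_\omega\Big(\sqrt{f(\omega)}-\sqrt{f(\omega^{(i)})}\Big)^2 .
\]
Apply it to $f(\omega)=P_\omega(\bs)$ and sum over $\bs$. It remains to prove that, for all $\omega$ and $i$,
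\begin{equation}
\sum_{\bs}\Big(\sqrt{P_\omega(\bs)}-\sqrt{P_{\omega^{(i)}}(\bs)}\Big)^2\le\frac{2C_1}{n}.\label{eq:hell}
\end{equation}

The kernel $A=K_{\omega^{(i)}}-K_\omega=\frac{4\beta^2}{n}\omega_id_i\sum_{j\ne i}\omega_jd_j$ vanishes on the diagonal and satisfies
\[
|A|\le4\beta^2,\qquad A^2\le\frac{32\beta^4}{n}(D_\omega+1).
\]
Let $P^s$ be the law of $k$ replicas for the covariance $K_\omega+sA$, $s\in[0,1]$. For any function $u$ of $k$ replicas, (\ref{eq:interp}) gives $\frac{d}{ds}E\langle u\rangle_s=E\langle uU\rangle_s$, where
\[
U=\sum_{a<a'\le k}A(\sigma^a,\sigma^{a'})-k\sum_{a\le k}A(\sigma^a,\sigma^{k+1})+\frac{k(k+1)}2A(\sigma^{k+1},\sigma^{k+2}).
\]
The absolute values of the coefficients add up to $2k^2$. Used with two replicas and $u=D_\omega\ge0$, this formula gives $\frac d{ds}E\langle D_\omega\rangle_s\le32\beta^2E\langle D_\omega\rangle_s$. By Lemma \ref{lem:sync} the initial value is at most one, so $E\langle D_\omega\rangle_s\le e^{32\beta^2}$.

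Used with $k$ replicas, the formula identifies $\partial_s\log P^s(\bs)$ as the conditional mean of $U$ given $\bs$. Consequently
\[
\sum_{\bs}\Big(\partial_s\sqrt{P^s(\bs)}\Big)^2\le\frac14E\langle U^2\rangle_s\le k^4E\langle A^2\rangle_s\le\frac{64k^4\beta^4e^{32\beta^2}}{n}.
\]
Integrating over $s$ and using Cauchy--Schwarz proves (\ref{eq:hell}).
\end{proof}

Set $M=\lceil16\beta^2k^2\rceil$, and let $\omega_1,\dots,\omega_M$ now denote independent uniform vectors in $\{-1,1\}^n$. From here on $E_\omega$ averages over all of them. Define
\begin{equation}
\mu(\bs)=\frac12\min_{l\le M}P_{\omega_l}(\bs).\label{eq:mu}
\end{equation}
This measure has full support and mass $|\mu|\le1/2$. It is invariant when the same gauge transformation is applied to all replicas.

\begin{lemma}\label{lem:mass}
Let $C_2=3+M(4C_1+2)$. If $\cB\subset\Sigma^k$ is a fixed set with $\bar P(\cB)=\rho>0$, then $E_\omega\mu(\cB)\ge e^{-C_2/\rho}$.
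\end{lemma}
\begin{proof}
For fixed $\bs$, the function $f(\omega)=P_\omega(\bs)/\bar P(\bs)$ is a probability density on the cube. Let $I(\bs)=E_\omega[f\log f]\ge0$, and let $q(\bs)$ be the uniform probability of $\{f\ge1/2\}$. Under the density $f$ this set has probability at least $1/2$. So (\ref{eq:event}) gives $q\ge e^{-2I-2}$.

By Lemma \ref{lem:info}, $\bar P(I)\le C_1$. Markov's inequality shows that the part of $\cB$ on which $I\le2C_1/\rho$ has $\bar P$-measure at least $\rho/2$. Since $E_\omega\mu(\bs)\ge\frac14\bar P(\bs)q(\bs)^M$,
\[
E_\omega\mu(\cB)\ge\frac\rho8\,e^{-M(4C_1/\rho+2)}\ge e^{-C_2/\rho}.\qedhere
\]
\end{proof}

\subsection{Upper-bounding the Little probabilities}

We now show that the common part $\mu$ has bounded entropy relative to the SK law. Concavity passes from the $M$ Little covariances to their average. A tangent line at $K_0$ then leaves an error that involves the entropy we are trying to bound, but with a coefficient of order $1/M$, which can be absorbed.

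\begin{lemma}\label{lem:key}
$E_\omega\KL(\mu\|P_{SK})\le C_3$, where $C_3=2k+8\beta^2k^2$.
\end{lemma}
\begin{proof}
Keep $\omega_1,\dots,\omega_M$ fixed until the last step. Let $\cT$ be the disjoint union of $\Sigma^k$ and $\Sigma$. Given $h\sim N(0,K)$ on $\Sigma$ and independent Gumbel variables, define energies on the two blocks by
\[
Y_{\bs}=h(\bs)+G_{\bs},\qquad Y_\sigma=k(h_\sigma+G_\sigma).
\]
Let $\nu$ equal $\mu$ on the first block and spread the remaining mass $1-|\mu|$ uniformly on the second. Put
\[
\cF(K)=\min_b\{E\max_{t\in\cT}(Y_t+b_t)-\nu(b)\}.
\]
The covariance of the Gaussian part of $Y$ is linear in $K$. So $\cF$ is concave by Lemma \ref{lem:concave}.

\emph{Step 1: a lower bound at the averaged covariance.} Take $K=K_{\omega_l}$, and let $\bs^*$ and $\sigma^*$ maximize $Y$ in the two blocks. By (\ref{eq:gumbel}), $\bs^*$ has law $P_{\omega_l}$ and
\[
Y_{\bs^*}=k\log Z+G',\qquad Y_{\sigma^*}=k\log Z+kG'',
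\]
where $G',G''$ are independent of each other and of $(h,\bs^*,\sigma^*)$. Using an independent uniform variable, set $\tau=\bs^*$ with probability $\mu(\bs^*)/P_{\omega_l}(\bs^*)$, and set $\tau=\sigma^*$ otherwise.

On the first block the law of $\tau$ is $\mu$. On the second block it is gauge invariant and therefore uniform. Thus $\tau$ has the same law $\nu$ for every $l$. As $G'$ and $G''$ are centered, $EY_\tau=kF(K_{\omega_l})=kF(K_L)\ge kF(K_0)$. With $\bar D=M^{-1}\sum_lD_{\omega_l}$, (\ref{eq:weak}) and concavity give
\begin{equation}
\cF(K_0-\beta^2\bar D)\ge kF(K_0).\label{eq:step1}
\end{equation}

\emph{Step 2: the value at $K_0$.} Now let $h\sim N(0,K_0)$ and choose a minimizer $b$. After averaging over gauge transformations and subtracting a constant, we may assume that $b=0$ on the second block. Put
\[
\Lambda=\log\sum_{\bs}e^{h(\bs)+b(\bs)},\qquad z=\Lambda-k\log Z,\qquad \psi(u)=E(u+G'-kG'')_+ .
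\]
By (\ref{eq:gumbel}), the mean of $\max_t(Y_t+b_t)$ over the Gumbel variables is
\[
\phi_b(h)=k\log Z+\psi(z).
\]
The function $\psi$ is smooth and convex, with bounded derivatives of positive order, and $0<\psi'<1$. The Gumbel hazard rate has the form $u/(e^u-1)$ with $u>0$, so it is at most one. Conditioning on $G''$ therefore shows that $\psi''\le\psi'$. Convexity also gives
\[
\psi(u)-u\psi'(u)\le\psi(0)\le\tfrac12\sqrt{(1+k^2)\pi^2/6}\le k.
\]

Define the following functions of $h$, and the number $J$:
\[
w=\psi'(z),\qquad \pi=e^{b-z}p^{\otimes k},\qquad \kappa=\KL(\pi\|p^{\otimes k})=\pi(b)-z,\qquad J=E[w\kappa].
\]
Here $\pi$ is a probability measure on $\Sigma^k$. Optimality of $b$ says that $E[w\pi]=\mu$. Hence $\nu(b)=E[w(\kappa+z)]$, and
\begin{equation}
\cF(K_0)=kF(K_0)+E[\psi(z)-z\psi'(z)]-J\le kF(K_0)+k-J.\label{eq:step2}
\end{equation}
Moreover $E[wp^{\otimes k}]\le P_{SK}$, so the log-sum inequality gives
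\begin{equation}
J=\sum_{\bs}E\Big[w\pi(\bs)\log\frac{w\pi(\bs)}{wp^{\otimes k}(\bs)}\Big]\ge\KL(\mu\|P_{SK}).\label{eq:JKL}
\end{equation}

\emph{Step 3: the tangent at $K_0$.} With this $b$ fixed, let $\Psi(s)=E\phi_b(h^s)-\nu(b)$, where $h^s\sim N(0,K_0-s\beta^2\bar D)$. The concave function $s\mapsto\cF(K_0-s\beta^2\bar D)$ lies below $\Psi$ and touches it at $s=0$. Its increment over $[0,1]$ is therefore at most $\Psi'(0)$. Together with (\ref{eq:step1}) and (\ref{eq:step2}), this gives
\begin{equation}
J\le k+\Psi'(0).\label{eq:step3}
\end{equation}

Let $r$ be the average of the $k$ one-replica marginals of $\pi$, so that $\nabla\Lambda=kr$. Then
\[
\nabla^2\phi_b=(1-w)k\,\nabla^2\log Z+w\,\nabla^2\Lambda+k^2\psi''(z)(r-p)(r-p)^T .
\]
The matrices $\nabla^2\log Z$ and $\nabla^2\Lambda$ are covariances of vectors with nonnegative entries and with means $p$ and $kr$. Using $0\le\psi''(z)\le w$, we obtain the entrywise bound
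\[
-\nabla^2\phi_b\le k^2\big(pp^T+w\,rr^T+w\,rp^T+w\,pr^T\big).
\]
The entries of $\bar D$ are nonnegative, so (\ref{eq:interp}) yields
\begin{equation}
\Psi'(0)\le\frac{\beta^2k^2}{2}E\big[p^T\bar Dp+w\,r^T\bar Dr+2w\,r^T\bar Dp\big].\label{eq:slope}
\end{equation}

\emph{Step 4: absorbing the error.} Let $\Theta=\langle e^{M\bar D/4}\rangle\ge1$. For probability vectors $r_1,r_2$ on $\Sigma$, the variational formula for relative entropy gives
\[
\frac M4\,r_1^T\bar Dr_2\le\KL(r_1\|p)+\KL(r_2\|p)+\log\Theta .
\]
Relative entropy is convex and decreases under taking marginals, so $\KL(r\|p)\le\kappa$. The expression in square brackets in (\ref{eq:slope}) is thus at most $\frac{16}{M}(w\kappa+\log\Theta)$. By (\ref{eq:step3}),
\[
J\le k+\frac{8\beta^2k^2}{M}\big(J+E\log\Theta\big).
\]
The number $J$ is finite and nonnegative, and $8\beta^2k^2/M\le1/2$. Hence $J\le2k+\frac{16\beta^2k^2}{M}E\log\Theta$.

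The Gibbs measure in $\Theta$ is that of the SK model, which does not depend on the $\omega_l$. Their independence and (\ref{eq:subg}) give $E_\omega\Theta\le2^{M/2}$, so $E_\omega E\log\Theta\le M/2$. Thus $E_\omega J\le C_3$, and (\ref{eq:JKL}) finishes the proof.
\end{proof}

The results of this section combine into our second main result.

\begin{theorem}\label{thm:contig}
Consider the models (\ref{eq:ham}), and fix $\beta\in(0,\infty)$ and $k\ge1$. There is a constant $C=C(\beta,k)$ such that, for every $n$ and every $\cA\subset\Sigma^k$ with $0<P^k_{SK}(\cA)<1/e$,
\[
\KL(P^k_{SK}\|P^k_L)\le\frac{\beta^2k^2}{2},\qquad P^k_L(\cA)\le\frac{C}{\log\log(1/P^k_{SK}(\cA))}.
\]
Consequently, for every sequence of sets $\cA_n\subset(\{-1,1\}^{2n})^k$,
\[
P^k_L(\cA_n)\to0\quad\Longleftrightarrow\quad P^k_{SK}(\cA_n)\to0 .
\]
\end{theorem}
\begin{proof}
The first inequality is Lemma \ref{lem:kl}. By (\ref{eq:event}) it gives the implication from left to right.

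For the second inequality, let $\delta=P_{SK}(\cA)$ and $\cB=\{\bs:\bar P(\bs)\ge\delta^{-1/2}P_{SK}(\bs)\}$. Then $P_{SK}(\cB)\le\sqrt\delta$. The set $\cB$ is invariant under swaps, so $P_L(\cB)=\bar P(\cB)=:\rho$. If $\rho>0$, Lemmas \ref{lem:mass} and \ref{lem:key} and (\ref{eq:event}) give
\[
\tfrac12e^{-C_2/\rho}\log(1/\delta)\le C_3+1 .
\]
Taking logarithms and using $\rho\le1$,
\[
P_L(\cB)\le\frac{C_2+\log(2C_3+2)}{\log\log(1/\delta)} .
\]
Next, $\bar P(\cA\setminus\cB)\le\sqrt\delta$. Lemma \ref{lem:info} and (\ref{eq:event}) give $P_L(\cA\setminus\cB)\le2(C_1+1)/\log(1/\delta)$. Adding the two bounds proves the second inequality, and with it the remaining implication.
\end{proof}

The sets $\cA_n$ are arbitrary, so the theorem applies on every scale. Write $R_{aa'}$ for the overlap $R$ of replicas $a$ and $a'$. At any fixed $\beta<\infty$, the following are standard consequences of mutual contiguity.
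\begin{enumerate}
\item For any $s_n>0$, the sequence $R_{12}/s_n$ is tight, or tends to zero in probability, in one model exactly when it does in the other.
\item For any $\delta_n\ge0$, the ultrametric inequality $|R_{12}|\ge\min(|R_{13}|,|R_{23}|)-\delta_n$ holds with probability tending to one in one model exactly when it does in the other.
\item If the laws of $(R_{aa'})_{a,a'\le k}$ converge in both models along a subsequence, their limits are mutually absolutely continuous. They have the same support, and their atoms sit at the same points.
\end{enumerate}
By Lemma \ref{lem:sync}, the layer overlaps $R_x$ and $R_y$ of the Little model are each within $n^{-1/2}$ of $R$ in $L^2$.

\medskip
\noindent\textbf{Remark:} For fixed $\beta<\infty$ and the normalization (\ref{eq:ham}), the difference in (\ref{eq:mean}) is also bounded away from zero. Indeed, swap invariance gives $E\langle D\rangle_{SK}=\frac12(1-E\langle\sigma_1\sigma_2\rangle_{SK}^2)$. Conditioning on all spins but the first bounds this below by $\frac12E\langle\cosh^{-2}(\beta\ell_1)\rangle_{SK}$, where $\ell_1$ is the local field at that spin. By symmetry among the sites, $E\langle\ell_1^2\rangle_{SK}$ is at most the mean squared operator norm of the symmetric coupling matrix $(g_{ij}/\sqrt N)$, which is bounded. So $E\langle D\rangle_{SK}\ge c>0$ uniformly in $n$. By (\ref{eq:subg}) and the Paley--Zygmund inequality, $P^2_{SK}(D\ge c/2)\ge c^2/12$. Lemma \ref{lem:kl} and (\ref{eq:event}) then bound $P^2_L(D\ge c/2)$ below, and Lemma \ref{lem:sync} gives the claim.

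\section{Conclusion}
\label{sec:conc}

We compared the square asymmetric Little model with the SK model on the same number of spins. Their mean total energies differ by a bounded amount at all temperatures, including zero. At each fixed temperature they have the same fluctuations on all diverging scales. At each fixed positive temperature, finitely many Gibbs samples have mutually contiguous laws. This confirms the resemblance predicted in \cite{BPR} well beyond the leading order of the free energy.

The proofs use Gaussian couplings, layers of equal size and gauge invariance. They do not cover Bernoulli couplings, a deterministic external field, or the minmax form of \cite{Stojnic}. The constants in Theorem \ref{thm:contig} depend on $\beta$ and $k$, so that theorem makes no assertion at zero temperature. Finally, contiguity shows that the limiting overlap laws have the same null sets. We expect these laws to be equal, but we have not proved it.

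\end{document}
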